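\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Minimax Estimation of Multivariate Convex Functions\\ in the Sup-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lebair, Shen and Wang showed that the minimax sup-norm risk for univariate convex functions of H\"older order $r\in(1,2]$ has the order $(\log n/n)^{r/(2r+1)}$. This paper determines the exact asymptotic constant in every dimension $d$, on all convex polytopes and all convex bodies with $C^1$ boundary. The constant is a maximum of optimal recovery constants over the tangent cones of the domain. On a cube the maximum is attained at the edges. The paper also determines the risk, up to factors depending only on the domain, for every convex body and every concave modulus of continuity of the gradient. In particular, the logarithm disappears for Lipschitz convex functions, whose minimax sup-norm rate is $n^{-1/(d+2)}$. The lower bounds are obtained by inserting many copies of a nearly least favorable pair of convex functions into a paraboloid. The upper bounds rest on a covering estimate: outside a small set, a convex function is almost affine along some long segment, and the noise can be averaged along a segment selected from the data.

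{\it Key Words}: convex regression, sup-norm risk, exact minimax constant, optimal recovery, tangent cones, modulus of continuity.
\end{abstract}

\section{Introduction}

Convexity is a natural restriction on cost functions, value functions and other response surfaces, most of which depend on several variables. When an estimated surface is to be optimized or used over its whole domain, the relevant loss is the sup-norm. This paper studies how much convexity is worth under that loss.

Without a shape constraint the theory is well developed. On a H\"older class of order $r$ in dimension $d$, the minimax rate is $(\log n/n)^{r/(2r+d)}$ \cite{Stone}. The exact univariate constant was found by Korostelev \cite{Kor} for $r\le1$ and by Donoho \cite{DonSup} for general $r$, as the value of an optimal recovery problem. Bertin \cite{Bertin} treated multivariate anisotropic classes.

For univariate convex functions, Lebair, Shen and Wang \cite[Theorem 2.1]{LSW} proved that the rate remains $(\log n/n)^{r/(2r+1)}$ when $1<r\le2$; see also \cite{LSW17}. Rate adaptive estimators are given in \cite{WS}, and extensions to $k$-monotone functions in \cite{LS18,LS19}. D\"umbgen \cite{Dum} constructed confidence bands whose width away from the boundary is at most of this order for $1\le r\le2$, with sharp constants for one-sided bounds at twice differentiable functions. In several variables, uniform consistency is studied in \cite{AFM,SS}, rates under quadratic loss in \cite{HW,KGGS}, and recovery from noiseless samples in \cite{BCDDPS}. It is shown in \cite{HW} that the quadratic risk depends on the shape of the domain.

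These results leave three questions, to which we know of no earlier answer:
\begin{enumerate}
\item[(1)] What is the exact minimax sup-norm constant of convex regression in dimension $d$?
\item[(2)] Which part of the domain determines that constant?
\item[(3)] Is the logarithm still necessary when the gradient has little or no continuity?
\end{enumerate}
The methods for unconstrained classes do not settle them, for two reasons.
\begin{enumerate}
\item[(a)] Lower bound. An unconstrained function can carry an independent perturbation in each of about $h^{-d}$ cells of side $h$. A convex function needs curvature to support a perturbation, and its total curvature is limited. Moreover, multiplication by a cutoff function destroys convexity, while an exact constant allows almost no loss in the H\"older constant.
\item[(b)] Upper bound. One must exploit the scarcity of difficult cells without knowing where they are. For $d\ge2$, a convex function may bend sharply along a whole hypersurface, so the estimator has to choose a direction of smoothing as well as a scale.
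\end{enumerate}
The contributions of the paper are as follows.

1. Exact constant (Theorem~\ref{thm:exact}). We show that near a face of dimension $k$ the effective number of cells is $h^{-k(r-1)}$, in place of $h^{-k}$. Each cell poses an optimal recovery problem on the tangent cone of the face, and the worst face gives the constant. For $d=1$, a family of $h^{-(r-1)}$ hypotheses already appears in \cite{LSW}. The testing argument that we use is Korostelev's, and the duality between kernels and least favorable pairs is Donoho's \cite{DonSup,DonOR}. The new ingredients are the convex constructions of Section~\ref{sec:construction} and the reduction to few cells in Sections~\ref{sec:estimator} and~\ref{sec:covering}.

2. Optimal rate for every modulus (Theorem~\ref{thm:rate}). If the gradient has modulus of continuity $\omega$, the usual factor $\log(1/h)$ must be replaced by $\log(e\,\omega(1)/\omega(h))$. For Lipschitz convex functions this factor is constant. Thus convexity improves the sup-norm rate at $r=1$, although it does not do so for any fixed $r\in(1,2]$.

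Section~\ref{sec:main} states the results. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation and Main Results}\label{sec:main}

Let $\Omega\subset\R^d$ be a convex body, that is, a compact convex set with nonempty interior, scaled to have volume one. We observe
\begin{equation}\label{eq:model}
y_i=f(x_i)+\sigma\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $\sigma>0$ and the $\epsilon_i$ are independent standard normal variables. The design points $x_i$ are the points of $m^{-1}\mathbb Z^d$ in $\Omega$; any of those on $\partial\Omega$ may be omitted. Limits are taken as $m\to\infty$, so that $n/m^d\to1$. The model of \cite{LSW} is the case $\Omega=[0,1]$. For a class $\mathcal F$ of functions on $\Omega$, put
\[
R_n(\mathcal F):=\inf_{\hat f}\sup_{f\in\mathcal F}\E\|\hat f-f\|_\infty,
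\]
where the infimum is over all estimators and the norm is taken over all of $\Omega$.

We write $|\cdot|$ for the Euclidean norm, $\B(z,t)$ for a closed ball, and $D:=\max(1,\operatorname{diam}\Omega)$. The letters $c,C$ denote positive constants that depend only on $\Omega$ and may change from line to line.

A \emph{modulus} is a positive, nondecreasing, concave function $\omega$ on $(0,\infty)$. We allow $\omega(0+)>0$. Every modulus satisfies
\begin{equation}\label{eq:modulus}
\min(1,u)\,\omega(t)\le\omega(ut)\le\max(1,u)\,\omega(t),\qquad u,t>0.
\end{equation}
For a closed convex set $P$ with nonempty interior, let $\cC(P,\omega)$ consist of the continuous convex functions $f$ on $P$ such that
\[
|\nabla f(x)-\nabla f(y)|\le\omega(|x-y|)
\]
at all distinct interior points of differentiability. The convex H\"older class $\cC_H(P,r,L)$ is the case $\omega(t)=Lt^{r-1}$. For $r>1$, the gradients of its members exist throughout the interior and extend continuously to $P$. We set
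\[
\gamma:=r-1,\qquad\beta:=\frac r{2r+d}.
\]

For $z\in\Omega$, the tangent cone $T_z$ is the closure of $\bigcup_{t>0}t(\Omega-z)$. Let $k_z$ be the dimension of the largest linear subspace in $T_z$. If $\Omega$ is a polytope, $k_z$ is the dimension of the smallest face containing $z$. For a closed convex cone $T$ with nonempty interior and $r\in(1,2]$, define the optimal recovery constant
\begin{equation}\label{eq:A}
A(T):=\sup\Big\{\frac{g_1(0)-g_0(0)}2\ \Big|\ g_0,g_1\in\cC_H(T,r,1),\ \|g_1-g_0\|_{L_2(T)}\le2\Big\}.
\end{equation}
It is invariant under orthogonal maps. We shall see that $0<A(T)<\infty$.

\begin{theorem}\label{thm:exact}
Let $d\ge1$, $r\in(1,2]$ and $L,\sigma>0$. Suppose that $\Omega$ is a polytope or has a $C^1$ boundary. Then
\[
R_n\big(\cC_H(\Omega,r,L)\big)=(1+o(1))\,C_*\,L^{\frac d{2r+d}}\Big(\frac{2(r-1)}{2r+d}\cdot\frac{\sigma^2\log n}n\Big)^{\frac r{2r+d}},
\qquad C_*:=\max_{z\in\Omega}\,k_z^{\beta}A(T_z).
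\]
This risk is attained by convex, piecewise affine estimators.
\end{theorem}

For the two most common kinds of domain, the maximum can be identified.

\begin{corollary}\label{cor:domains}
If $\Omega=[0,1]^d$, then $C_*=A\big(\R\times[0,\infty)^{d-1}\big)$. If $d\ge2$ and $\partial\Omega$ is $C^1$, then $C_*=(d-1)^\beta A\big(\R^{d-1}\times[0,\infty)\big)$.
\end{corollary}

\begin{proof}
Suppose that $T$ is a union of $J$ cones congruent to $T'$ with disjoint interiors. An admissible pair in (\ref{eq:A}) has squared $L_2$-distance at most $4/J$ on one of them. Restrict the pair to that cone and replace $g_i$ by $t^rg_i(\cdot/t)$, where $t^{2r+d}=J$. This gives $A(T')\ge J^\beta A(T)$.

Let $T^k:=\R^k\times[0,\infty)^{d-k}$. For $k\ge1$ we obtain $A(T^1)\ge2^{(k-1)\beta}A(T^k)\ge k^\beta A(T^k)$, which proves the first claim. The second follows from $A(T^{d-1})\ge2^\beta A(T^d)$ and $2(d-1)\ge d$.
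\end{proof}

The second main result needs no assumption on the boundary and no H\"older condition.

\begin{theorem}\label{thm:rate}
Let $\Omega$ be any convex body of volume one. There exist $c,C,m_0>0$, depending only on $\Omega$, with the following property. Let $m\ge m_0$ and $\sigma>0$, let $\omega$ be a modulus, and suppose that $h_n\in[1/m,1]$ solves
\begin{equation}\label{eq:balance}
n\,h^{d+2}\,\omega(h)^2=\sigma^2\log\frac{e\,\omega(1)}{\omega(h)}.
\end{equation}
Then
\[
c\,h_n\omega(h_n)\le R_n\big(\cC(\Omega,\omega)\big)\le C\,h_n\omega(h_n).
\]
The upper bound is attained by a convex, piecewise affine estimator. The lower bound also holds on the subclass of $\omega(1)$-Lipschitz functions.
\end{theorem}

The left side of (\ref{eq:balance}) is strictly increasing in $h$, and the right side is nonincreasing. Comparing them at $h=1/m$ and $h=1$ shows that, for fixed $\omega$ and $\sigma$, there is a unique root in $[1/m,1]$ for all large $n$.

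\begin{corollary}\label{cor:lipschitz}
Fix $L,\sigma>0$. For $n\ge n_0(\Omega,L,\sigma)$ and all $r\in[1,2]$,
\[
R_n\big(\cC_H(\Omega,r,L)\big)\asymp L^{\frac d{2r+d}}\Big(\frac{\sigma^2\,[1+(r-1)\log n]}n\Big)^{\frac r{2r+d}},
\]
with constants depending only on $\Omega$. The minimax risk over all $L$-Lipschitz convex functions on $\Omega$ has the order $L^{d/(d+2)}(\sigma^2/n)^{1/(d+2)}$.
\end{corollary}

\begin{proof}
Equation (\ref{eq:balance}) reads $nL^2h^{2r+d}=\sigma^2[1+\gamma\log(1/h)]$. For large $n$, uniformly in $r$, its root satisfies $h_n\ge1/m$ and hence $h_n^{2r+d}\le n^{-1/2}$. Thus $\log(1/h_n)\asymp\log n$, and the first claim follows. For the second, use the upper bound with $\omega\equiv2L$ and the lower bound with $\omega\equiv L$.
\end{proof}

\section{Minimax Lower Bounds}\label{sec:lower}

Both lower bounds come from families $f_\theta=f_0+\sum_{j=1}^M\theta_jw_j$, $\theta\in\{0,1\}^M$, with the following properties for some $\delta,t>0$:
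\begin{itemize}
\item[(C1)] every $f_\theta$ belongs to $\mathcal F$;
\item[(C2)] the $w_j$ have disjoint supports, and $w_j(z_j)\ge2\delta$ at some $z_j\in\Omega$;
\item[(C3)] $\sum_{i=1}^nw_j(x_i)^2\le4\sigma^2t^2$ for every $j$.
\end{itemize}
With $\Phi$ the standard normal distribution function, these properties imply
\begin{equation}\label{eq:testing}
R_n(\mathcal F)\ge\delta\,\big(1-\Phi(t)^M\big).
\end{equation}
We recall the argument, which goes back to \cite{Kor}. Given $\hat f$, choose $\hat\theta_j\in\{0,1\}$ so that $f_0(z_j)+\hat\theta_jw_j(z_j)$ is nearest to $\hat f(z_j)$. If $\hat\theta\ne\theta$, then $\|\hat f-f_\theta\|_\infty\ge\delta$. Under the uniform prior, recovering $\theta$ consists of $M$ independent tests, each between two Gaussian vectors whose means are at most $2\sigma t$ apart. Even the Bayes rule gets all of them right with probability at most $\Phi(t)^M$.

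\subsection{Construction of the Hypotheses}\label{sec:construction}

We first modify a pair of convex functions so that both equal the same multiple of $|x|$ far from the origin. A single smoothed maximum does this but multiplies the H\"older constant by a fixed factor. Averaging over widely separated scales removes that loss.

\begin{proposition}\label{prop:local}
Let $r\in(1,2]$, let $T$ be a closed convex cone with nonempty interior, and let $g_0,g_1\in\cC_H(T,r,1)$. For each $\eps>0$ there exist $G_0,G_1\in\cC_H(T,r,1+\eps)$ and $a_0,S>0$ such that
\begin{itemize}
\item[(i)] $G_1(0)-G_0(0)=g_1(0)-g_0(0)$, and $|G_1-G_0|\le|g_1-g_0|$ on $T$;
\item[(ii)] $|\nabla G_i|\le a_0$ on $T$, and $G_i(x)=a_0|x|$ for $|x|\ge S$.
\end{itemize}
\end{proposition}

\begin{proof}
Consider first $g\in\cC_H(T,r,1)$ with $|g(0)|\le1$ and $|\nabla g(0)|\le1$. On $T\cap\B(0,4)$ we have $|\nabla g|\le5$ and $|g|\le21$. Put $q(x):=23(|x|-2)$. Let $\chi(u):=(u+1)^2/4$ on $[-1,1]$ and $\chi(u):=u_+$ elsewhere. Define
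\[
g^*:=g+\chi(q-g)\ \text{ on }T\cap\B(0,4),\qquad g^*:=q\ \text{ on }T\cap\{|x|\ge3\}.
\]
The definitions agree on the overlap, and $g^*=g$ for $|x|\le1$. The map $(u,v)\mapsto u+\chi(v-u)$ is convex, nondecreasing in each variable, and $1$-Lipschitz in $u$. Hence $g^*$ is locally convex, and therefore convex. It is $C^1$, with
\begin{equation}\label{eq:gradstar}
\nabla g^*=\big(1-\chi'(q-g)\big)\nabla g+\chi'(q-g)\nabla q\qquad\text{for }0<|x|\le4.
\end{equation}
In particular, $|\nabla g^*|\le23$ on $T$.

The $\gamma$-H\"older constant of $\nabla g^*$ is at most an absolute constant $C_0$. Indeed, since the gradient is bounded, only pairs with $|x-y|\le1/2$ need checking. Such a pair lies in one of the regions $\{|x|\le1\}$, $\{|x|\ge3\}$ and $\{1/2\le|x|\le4\}$. The first two are immediate. On the third, $\nabla q$ and $\chi'(q-g)$ are Lipschitz with absolute constants, and (\ref{eq:gradstar}) applies.

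Let $\Theta:=2\cdot46^{1/\gamma}$. We claim that
\begin{equation}\label{eq:window}
|\nabla g^*(x)-\nabla g^*(y)|\le|x-y|^\gamma\qquad\text{unless }1<\max(|x|,|y|)<\Theta.
\end{equation}
This is clear if the maximum is at most $1$, so suppose it is at least $\Theta$. If $|x-y|\ge\Theta/2$, the left side is at most $46=(\Theta/2)^\gamma$. Otherwise both points have norm at least $3$, and the left side is at most $23\cdot2|x-y|/\Theta\le23(2|x-y|/\Theta)^\gamma\le|x-y|^\gamma$.

For all $R$ above some $R_0$, the functions $R^{-r}g_i(R\,\cdot)$ satisfy the assumptions made on $g$. Set
\[
g_{i,R}(x):=R^r\big[R^{-r}g_i(R\,\cdot)\big]^*(x/R),\qquad G_i:=\frac1J\sum_{l=1}^Jg_{i,R_0\Theta^l}.
\]
Each pair $(g_{0,R},g_{1,R})$ satisfies (i). Also $|\nabla g_{i,R}|\le23R^\gamma$, and $g_{i,R}(x)=23R^\gamma(|x|-2R)$ for $|x|\ge3R$. Thus (i) and (ii) hold after a common constant is added to $G_0$ and $G_1$. A given pair $x,y$ falls in the rescaled exceptional range of (\ref{eq:window}) for at most one $l$. So $\nabla G_i$ has H\"older constant at most $1+C_0/J$, and we take $J\ge C_0/\eps$.
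\end{proof}

Functions with these conical tails can be inserted into a paraboloid.

\begin{proposition}\label{prop:glue}
Let $a,\rho>0$, and let $z_1,\ldots,z_M\in\Omega$ have mutual distances at least $4\rho$. Let $G_j\in\cC(\Omega-z_j,\omega_0)$ be $C^1$ functions with $|\nabla G_j|\le a$ and $G_j(x)=a|x|$ for $|x|\ge\rho$. Put
\begin{align*}
u_j(x)&:=G_j(x)+\frac a{2\rho}\Big[(|x|-\rho)_+^2-|x|^2-\rho^2\Big],\\
f(x)&:=\frac a{2\rho}|x-z_1|^2+\sum_{j=1}^Mu_j(x-z_j).
\end{align*}
Then $f$ is convex and $C^1$ on $\Omega$, $|\nabla f|\le aD/\rho+2a$, and
\begin{equation}\label{eq:glue}
|\nabla f(x)-\nabla f(y)|\le\omega_0(|x-y|)+3a|x-y|/\rho.
\end{equation}
\end{proposition}

\begin{proof}
Each $u_j$ is $C^1$, vanishes for $|x|\ge\rho$, and satisfies $|\nabla u_j|\le2a$. This gives the bound on $|\nabla f|$. Outside the balls $\B(z_j,\rho)$, the function $f$ is the paraboloid. On $\Omega\cap\B(z_j,3\rho)$ it differs by an affine function from
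\[
G_j(x-z_j)+\frac a{2\rho}(|x-z_j|-\rho)_+^2,
\]
whose second term is convex with an $(a/\rho)$-Lipschitz gradient. Hence $f$ is locally convex, and so convex. These descriptions give (\ref{eq:glue}) if $x,y$ lie in the same ball $\B(z_j,3\rho)$, or if neither lies in any $\B(z_j,\rho)$. In the remaining case $|x-y|\ge2\rho$, and the left side of (\ref{eq:glue}) is at most $a|x-y|/\rho+4a\le3a|x-y|/\rho$.
\end{proof}

Given two admissible functions $G_j^0,G_j^1$ for each $j$, let $f_\theta$ be the function $f$ built from $G_j:=G_j^{\theta_j}$. Then $w_j=(G_j^1-G_j^0)(\cdot-z_j)$ is supported in $\B(z_j,\rho)$, and these balls are disjoint.

A simple source of such pairs is the Huber function
\[
H_t(x):=|x|+\frac{(t-|x|)_+^2}{2t}.
\]
It is convex, and $\nabla H_t(x)$ is the projection of $x/t$ onto the unit ball. A small multiple of the pair $(H_{1/2},H_1)$ is admissible in (\ref{eq:A}), which shows that $A(T)>0$.

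For the H\"older classes with $r\in(1,2]$ we use the notation
\begin{equation}\label{eq:scales}
\lambda_n:=\frac{2\gamma\log n}{2r+d},\qquad b_n:=\Big(\frac{\sigma^2\lambda_n}{L^2n}\Big)^{\frac1{2r+d}},\qquad\psi_n:=Lb_n^r.
\end{equation}
Then $\gamma\log(1/b_n)=(1+o(1))\lambda_n/2$ and $mb_n\to\infty$. Theorem~\ref{thm:exact} asserts that $R_n/\psi_n\to C_*$.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(1)] The lower bound of Theorem~\ref{thm:rate} holds on the $\omega(1)$-Lipschitz members of $\cC(\Omega,\omega)$.
\item[(2)] In the setting of Theorem~\ref{thm:exact}, $\liminf R_n(\cC_H(\Omega,r,L))/\psi_n\ge C_*$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
{\bf Part (1).} Write $h:=h_n$. Put $\rho:=\omega(h)/\omega(1)$, which lies in $[h,1]$ by (\ref{eq:modulus}), and $a:=c_0\omega(h)$ with $0<c_0\le1/(5D)$. Let $\{z_j\}$ be a maximal $4\rho$-separated subset of $\Omega$. Then $M\ge\max(1,c\rho^{-d})$, and so $\log(e/\rho)\le C\log(eM)$. Take $G_j^0:=aH_{h/2}$ and $G_j^1:=aH_h$.

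For points at distance $u\le D$, the gradients of $f_\theta$ differ by at most
\[
2a\min(1,u/h)+3c_0\omega(1)u\le(2+3D)c_0\,\omega(u)\le\omega(u),
\]
by (\ref{eq:glue}) and (\ref{eq:modulus}). Also $|\nabla f_\theta|\le c_0(D+2)\omega(1)\le\omega(1)$. This proves (C1). Condition (C2) holds with $\delta=ah/8$.

We have $|w_j|\le ah/2$, and the support of $w_j$ contains at most $(3mh)^d$ design points. By (\ref{eq:balance}),
\[
\sum_iw_j(x_i)^2\le Cc_0^2\,nh^{d+2}\omega(h)^2=Cc_0^2\sigma^2\log(e/\rho)\le Cc_0^2\sigma^2\log(eM).
\]
For $c_0$ small enough, depending only on $\Omega$, (C3) holds with $t^2=\log(eM)$. Since $1-\Phi(t)\ge ce^{-t^2}\ge c/M$, the bound (\ref{eq:testing}) is at least $c\,h\omega(h)$.

\medskip
{\bf Part (2).} Fix $z\in\Omega$ with $k:=k_z\ge1$, and put $T:=T_z$. For every small $\rho$, there are $M\ge c\rho^{-k}$ points $z_j\in\Omega$ at mutual distances at least $4\rho$ and orthogonal maps $U_j$ such that
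\begin{equation}\label{eq:support}
\Omega\subset z_j+U_jT.
\end{equation}
If $z$ is interior, choose the points anywhere in $\Omega$. If $z$ is on the boundary of a polytope, choose them in the smallest face containing $z$. If $z$ is on a $C^1$ boundary, $T$ is a half-space, and we choose them anywhere on $\partial\Omega$.

Let $0<A'<A(T)$ and $\eps>0$. Take an admissible pair in (\ref{eq:A}) with $g_1(0)-g_0(0)\ge2A'$, and let $G_0,G_1,a_0,S$ be given by Proposition~\ref{prop:local}. Put
\[
b:=k^{\frac1{2r+d}}b_n,\qquad L':=\frac L{1+2\eps},\qquad a:=L'a_0b^\gamma,\qquad\rho:=\max\Big(S,\frac{3a_0D}\eps\Big)b^\gamma,
\]
and $G_j^i(x):=L'b^rG_i(U_j^{-1}x/b)$. These functions are defined on $\Omega-z_j$ by (\ref{eq:support}). For large $n$ we have $\rho\ge Sb$, so Proposition~\ref{prop:glue} applies.

For $u\le D$ we have $3au/\rho\le\eps L'u/D\le\eps L'u^\gamma$. Hence $\nabla f_\theta$ has H\"older constant at most $(1+2\eps)L'=L$, which is (C1). Condition (C2) holds with $\delta=A'L'b^r=A'k^\beta\psi_n/(1+2\eps)$.

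The function $(G_1-G_0)^2$, extended by zero outside $T$, is Riemann integrable with compact support, and its integral is at most $4$. Its Riemann sums over cubic lattices of mesh $1/(mb)\to0$ converge uniformly over shifts and rotations of the lattice. Therefore, uniformly in $j$,
\[
\sum_iw_j(x_i)^2\le(4+o(1))\,nL'^2b^{2r+d}=(4+o(1))\frac{\sigma^2k\lambda_n}{(1+2\eps)^2}.
\]
So (C3) holds for large $n$ with $t^2=k\lambda_n/(1+2\eps)$. Since $\log M\ge(1+o(1))k\lambda_n/2$, we get $M(1-\Phi(t))\to\infty$ and $\Phi(t)^M\to0$. Apply (\ref{eq:testing}), and let $\eps\downarrow0$ and $A'\uparrow A(T)$.
\end{proof}

\begin{remark}\rm
Every boundary point of every convex body satisfies (\ref{eq:support}) with $T$ a half-space. For $d\ge2$, the constant of smooth bodies in Corollary~\ref{cor:domains} is therefore a lower bound on all convex bodies of volume one.
\end{remark}

\section{Segment Averaging Estimators and Minimax Upper Bounds}\label{sec:upper}

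Section~\ref{sec:estimator} constructs averages along segments, together with an observable bound on their bias. Section~\ref{sec:covering} shows that a segment with small bias exists at all points outside a small set. The optimal rate and the exact constant are derived in Sections~\ref{sec:rate} and~\ref{sec:exact}.

\subsection{Pilot Estimator and Segment Averages}\label{sec:estimator}

Fix a modulus $\omega$ and a bandwidth $h\in[1/m,1]$, and put
\[
\tau:=h\omega(h),\qquad\Lambda:=\omega(D),\qquad s:=\tau/\Lambda\le h.
\]
Let $f\in\cC(\Omega,\omega)$ and $z\in\Omega$. Let $\ell_z$ be an affine function with $\ell_z(z)=f(z)$ whose slope is a limit of gradients of $f$ at points tending to $z$. Then $|\nabla(f-\ell_z)(x)|\le\omega(|x-z|)$ almost everywhere. Hence $f-\ell_z$ is $\Lambda$-Lipschitz, and
\begin{equation}\label{eq:taylor}
|f(x)-\ell_z(x)|\le|x-z|\,\omega(|x-z|),\qquad x\in\Omega\setminus\{z\}.
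\end{equation}
All estimators below are equivariant under the addition of an affine function to $f$. In their analysis we may therefore assume that \emph{$f$ is $\Lambda$-Lipschitz}. We then extend $f$ to a convex $\Lambda$-Lipschitz function on $\R^d$ by $f(x):=\min_{y\in\Omega}\{f(y)+\Lambda|x-y|\}$. The nearest point projection onto $\Omega$ is denoted by $\pi$.

\medskip
{\it Nodes.} Let $\mathcal Z:=(s/\sqrt d)\mathbb Z^d$, and call the points of $\cN:=\{x\in\mathcal Z:\dist(x,\Omega)\le s\}$ nodes. Given estimates $\hat y_x$ of $f(x)$ at the nodes, define, for $z\in\Omega$,
\[
\hat f(z):=\min\Big\{\sum_{x\in\cN}\alpha_x\hat y_x\ \Big|\ \alpha_x\ge0,\ \sum_x\alpha_x=1,\ \sum_x\alpha_xx=z\Big\}.
\]
This function is convex and piecewise affine; such a convexification step is also used in \cite{AFM}. It satisfies
\begin{equation}\label{eq:envelope}
\|\hat f-f\|_\infty\le\max_{x\in\cN}|\hat y_x-f(x)|+\tau.
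\end{equation}
The lower bound on $\hat f-f$ is Jensen's inequality. For the upper bound, write $z$ as a convex combination of the vertices of its lattice cell, which are nodes within distance $s$ of $z$. It remains to estimate $f$ at the nodes.

\medskip
{\it Interpolated data.} Let $B_i(z):=\prod_{l=1}^d(1-m|z_l-x_{i,l}|)_+$ be the multilinear B-splines, and put $Y:=\sum_iy_iB_i$. On $\Omega^-:=\{z:\B(z,\sqrt d/m)\subset\Omega\}$ we have $\sum_iB_i(z)=1$ and $\sum_iB_i(z)x_i=z$. Consequently, for $z\in\Omega^-$ and for $\phi\in L_2$ vanishing outside $\Omega^-$,
\begin{equation}\label{eq:Y}
|\E Y(z)-f(z)|\le\frac{\sqrt d}m\,\omega\Big(\frac{\sqrt d}m\Big),\qquad\Var\int\phi Y\le\frac{\sigma^2}{m^d}\|\phi\|_2^2.
\end{equation}
The first bound follows from (\ref{eq:taylor}), and the second from $(\int\phi B_i)^2\le m^{-d}\int\phi^2B_i$.

\medskip
{\it Pilot estimator.} Fix a ball $\B(z_*,2\varrho)\subset\Omega$. Let $m\ge\sqrt d/\varrho$ and $h':=\max(h,\sqrt d/(\varrho m))$, so that $h\le h'\le\min(1,Ch)$. For $z$ in the convex set $\Omega^+:=\{z:\dist(z,\Omega)\le26s\}$, put $z':=\pi(z)+h'(z_*-\pi(z))$. By convexity $\B(z',2h'\varrho)\subset\Omega$, and hence $\B(z',h'\varrho)\subset\Omega^-$. Define $\tilde f(z):=\int\phi_zY$, where $\phi_z$ vanishes outside the latter ball and
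\[
\phi_z(u):=\frac{1+(d+2)(h'\varrho)^{-2}(z-z')\cdot(u-z')}{\operatorname{vol}\B(z',h'\varrho)}
\]
on it. We have $\int\phi_z\ell=\ell(z)$ for affine $\ell$, and $|\phi_z|\le Ch^{-d}$. Compare $f$ with $\ell_{\pi(z)}$, using (\ref{eq:modulus}), (\ref{eq:taylor}), (\ref{eq:Y}) and $|\ell_{\pi(z)}(z)-f(z)|\le52\tau$. For a constant $C_1$ depending only on $\Omega$, this gives
\begin{equation}\label{eq:pilot}
|\E\tilde f(z)-f(z)|\le C_1\tau,\qquad\Var\tilde f(z)\le\frac{C\sigma^2}{nh^d}.
\end{equation}
Moreover, $\tilde f(z)$ uses only observations within distance $Ch$ of $z$.

\medskip
{\it Segment averages.} For a node $x$ and an integer $N\ge1$, define
\begin{align*}
V_N(x)&:=\{v\in\mathcal Z:\ Nh\le|v|\le3Nh,\ x\pm v\in\Omega^+\},\\
I_N(x,v)&:=\frac1{2N}\sum_{i=1}^N\big[\tilde f(x+iv/N)+\tilde f(x-iv/N)\big],\\
J_N(x,v)&:=I_N(x,v)-I_N(x,v/2).
\end{align*}
The set $V_N(x)$ is empty for all large $N$. Let $\xi_N(x)$ be the largest value of $|I-\E I|$ among the averages $I=I_N(x,v)$ and $I=I_N(x,v/2)$ with $v\in V_N(x)$, or zero if there are none. The points in any such average are at least $h/2$ apart, so each term is independent of all but $C$ others. Thus each of these averages satisfies
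\begin{equation}\label{eq:segvar}
\Var I\le\frac{C\sigma^2}{Nnh^d}.
\end{equation}

Write $\Delta_vg(x):=g(x+v)+g(x-v)-2g(x)$. For convex $g$ and $0\le u\le1$, we have $0\le\Delta_{uv}g(x)\le u\Delta_vg(x)$. The function
\[
F:=f+\Lambda\dist(\cdot,\Omega)
\]
is convex and $2\Lambda$-Lipschitz. We call a node $x$ \emph{$N$-flat} if $\Delta_vF(x)\le20\tau$ for some $v$ with $|v|=2Nh$. The distance term forces such a segment to stay close to $\Omega$.

The next proposition bounds the bias of an average by the difference of two averages. In one variable this device is due to Cai and Low \cite{CL}.

\begin{proposition}\label{prop:segment}
Let $x\in\cN$ and $N\ge1$.
\begin{itemize}
\item[(i)] Every $v\in V_N(x)$ satisfies $|I_N(x,v/2)-f(x)|\le J_N(x,v)+3C_1\tau+3\xi_N(x)$.
\item[(ii)] If $x$ is $N$-flat, some $v\in V_N(x)$ satisfies $J_N(x,v)\le(12+2C_1)\tau+2\xi_N(x)$.
\end{itemize}
\end{proposition}

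\begin{proof}
Let $e(v):=(2N)^{-1}\sum_{i=1}^N\Delta_{iv/N}f(x)$. For $v\in V_N(x)$ and $w\in\{v,v/2\}$, (\ref{eq:pilot}) gives
\[
|I_N(x,w)-f(x)-e(w)|\le C_1\tau+\xi_N(x).
\]
Convexity gives $0\le e(v/2)\le e(v)-e(v/2)\le\frac12\Delta_vf(x)$. These two facts prove (i).

For (ii), round the vector in the definition of flatness to a point $v\in\mathcal Z$ within distance $s$. Then $Nh\le|v|\le3Nh$ and $\Delta_vF(x)\le24\tau$. Both summands of $F$ are convex. Hence $\Delta_vf(x)\le24\tau$ and $\dist(x\pm v,\Omega)\le24s+2\dist(x,\Omega)\le26s$. So $v\in V_N(x)$, and the same two facts prove (ii).
\end{proof}

\subsection{Covering Properties of the Nonflat Nodes}\label{sec:covering}

A point at which a convex function bends in every direction uses up a ball of slopes, and a Lipschitz function has only a bounded set of slopes. This is the idea behind Alexandrov's maximum principle \cite{Gut} and behind bounds on the singular sets of convex functions \cite{AAC,CDM}. We need the following version for second differences.

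\begin{proposition}\label{prop:count}
Let $k\ge1$, and let $g$ be convex and $\Lambda'$-Lipschitz on a convex set $U\subset\R^k$. For $t,\delta>0$, the set
\[
X:=\{x:\ \B(x,kt)\subset U,\ \Delta_vg(x)>\delta\text{ whenever }|v|=t\}
\]
can be covered by at most $(1+2k\Lambda't/\delta)^k$ balls of radius $kt$.
\end{proposition}

\begin{proof}
Fix $x\in X$ and put $\phi(v):=g(x+v)-g(x)$. By convexity, $\phi(\mu v)\ge\mu\phi(v)$ whenever $\mu\ge1$ and $x+\mu v\in U$.

Consider a convex combination $\sum_{i=0}^k\alpha_iv_i=0$ with all $|v_i|=kt$, in which $\alpha_0$ is the largest weight. Then $1/(k+1)\le\alpha_0<1$. Put $u:=v_0/k$ and $\mu:=k\alpha_0/(1-\alpha_0)\ge1$. Since $\sum_{i\ge1}\alpha_iv_i/(1-\alpha_0)=-\mu u$,
\[
\sum_{i=0}^k\alpha_i\phi(v_i)\ge\alpha_0\phi(ku)+(1-\alpha_0)\phi(-\mu u)\ge k\alpha_0\,\Delta_ug(x)\ge\delta/2.
\]
By Carath\'eodory's theorem \cite[Corollary 17.1.5]{Rock}, the convex envelope of a function on $\R^k$ is the infimum over convex combinations of $k+1$ of its values. So the convex envelope of the restriction of $\phi$ to the sphere $\{|v|=kt\}$ is at least $\delta/2$ at the origin. A subgradient $p_x$ of this envelope at the origin satisfies
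\[
\phi(v)\ge p_x\cdot v+\delta/2\qquad\text{for }|v|=kt.
\]
Taking $v$ parallel to $p_x$ shows that $|p_x|\le\Lambda'$.

If $x'\in X$ and $|x'-x|\ge kt$, it follows that
\[
g(x')-g(x)\ge p_x\cdot(x'-x)+\frac\delta{2kt}|x'-x|.
\]
Adding the same inequality with $x$ and $x'$ exchanged gives $|p_x-p_{x'}|\ge\delta/(kt)$. By comparing volumes in the space of slopes, a $kt$-separated subset of $X$ has at most $(1+2k\Lambda't/\delta)^k$ points. A maximal such subset provides the centers.
\end{proof}

This estimate suffices for Theorem~\ref{thm:rate}. For the exact constant we apply it separately along each face. In the rest of this subsection, $\omega(t)=Lt^\gamma$ with $r\in(1,2]$, and $h=\eta b_n$ for a fixed $\eta\in(0,1)$. Thus $\tau=\eta^r\psi_n$ and $s=o(b_n)$.

\begin{proposition}\label{prop:partition}
Let $\Omega$ be as in Theorem~\ref{thm:exact}. For each $z\in\Omega$, let a compact set $Q_z\subset\inte T_z$ be given. There exist $z_1,\ldots,z_p\in\Omega$ and $\zeta>0$ with the following property. For any fixed $\eta$ and $N$ and all large $n$, there is a partition $\cN=\cN_1\cup\cdots\cup\cN_p$, independent of $f$, such that
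\begin{itemize}
\item[(i)] $\pi(x)+b\,(Q_{z_j}+\B(0,\zeta))\subset\Omega$ for all $x\in\cN_j$ and $0<b\le db_n$;
\item[(ii)] the nodes of $\cN_j$ that are not $N$-flat can be covered by $O(b_n^{-\gamma k_{z_j}})$ balls of radius $b_n$, uniformly in $f$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $t:=2Nh$. Call $y\in\Omega$ \emph{straight} if there is a segment $[\bar y-v,\bar y+v]\subset\Omega$ with
\[
|v|\ge t,\qquad|\bar y-y|\le s,\qquad\Delta_vf(\bar y)\le4\tau.
\]
If $\pi(x)$ is straight, the node $x$ is $N$-flat. Indeed, we may shorten $v$ to length $t$, and then $|x-\bar y|\le2s$ gives $\Delta_vF(x)\le4\tau+16\Lambda s=20\tau$.

We shall partition $\Omega$ into sets $\Omega_j$ and take $\cN_j:=\cN\cap\pi^{-1}(\Omega_j)$. For (ii), it is enough to cover the nonstraight points of $\Omega_j$ by $O(b_n^{-\gamma k_{z_j}})$ balls of radius $O(b_n)$. Note that $\Lambda t/\tau=O(b_n^{-\gamma})$.

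If a segment $[y-v,y+v]$ and its translate by $w$ both lie in $\Omega$, differentiation along $w$ gives $|\Delta_vf(y+w)-\Delta_vf(y)|\le2L|w||v|^\gamma$. Hence there is $\vartheta\in(0,1)$, independent of $n$ and $f$, such that for these segments
\begin{equation}\label{eq:shift}
|\Delta_vf(y+w)-\Delta_vf(y)|\le3\tau\qquad\text{if }|v|\le2t,\ |w|\le\vartheta b_n.
\end{equation}

{\bf Case 1}: $\Omega$ is a polytope. Write $\Omega=\{y:a_i\cdot y\le c_i\text{ for all }i\}$ with finitely many unit vectors $a_i$. List the nonempty faces $\Gamma_1,\ldots,\Gamma_p$, including $\Omega$ itself. Choose $z_j$ in the relative interior of $\Gamma_j$, and choose $\zeta$ so that $Q_{z_j}+\B(0,\zeta)\subset T_{z_j}$ for all $j$.

For a constant $S$ and $y\in\Omega$, let $\Gamma(y)$ be the face on which all constraints with $c_i-a_i\cdot y<Sb_n$ hold with equality. This face is nonempty for large $n$. Indeed, if a set of constraints is nowhere simultaneously active on $\Omega$, the largest of their slacks has a positive minimum on $\Omega$. Let $\Omega_j:=\{y:\Gamma(y)=\Gamma_j\}$.

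Hoffman's bound \cite{Hof} states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Hence $\Omega_j$ lies within distance $O(b_n)$ of $\Gamma_j$. For $y\in\Omega_j$, every constraint is either active on $\Gamma_j$ or has slack at least $Sb_n$ at $y$. Therefore
\begin{equation}\label{eq:room}
y+\big(T_{z_j}\cap\B(0,Sb_n)\big)\subset\Omega.
\end{equation}
Take $S$ so large that (\ref{eq:room}) implies (i) and that $Sb_n\ge dt+b_n$.

Let $k:=k_{z_j}$. If $k=0$, then $\Omega_j$ has diameter $O(b_n)$, and (ii) holds. Otherwise let $V\subset T_{z_j}$ be the $k$-dimensional subspace parallel to $\Gamma_j$. The set $W:=T_{z_j}\cap\B(0,\vartheta b_n)$ contains a ball whose radius is a fixed multiple of $b_n$. Since $\Omega_j$ lies within $O(b_n)$ of $z_j+V$, there are $O(1)$ translates of $V$ such that, for each $y\in\Omega_j$, one of them contains a point $y'\in y+W$.

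By (\ref{eq:room}), both $y+v$ and $y'+v$ lie in $\Omega$ for $v\in V$ with $|v|\le kt$. If $y$ is not straight, (\ref{eq:shift}) gives $\Delta_vf(y')>\tau$ for all $v\in V$ with $|v|=t$. Now apply Proposition~\ref{prop:count} to $f$ on the intersection of $\Omega$ with each translate. This proves (ii).

\medskip
{\bf Case 2}: $d\ge2$ and $\partial\Omega$ is $C^1$. For $z\in\partial\Omega$, choose $\zeta_z>0$ with $Q_z+\B(0,2\zeta_z)\subset\inte T_z$. The open sets $u(\inte\Omega-z)$ increase to $\inte T_z$ as $u\to\infty$. By compactness, $z+b_z(Q_z+\B(0,2\zeta_z))\subset\Omega$ for some $b_z>0$. Convexity then gives
\begin{equation}\label{eq:room2}
y+b\,(Q_z+\B(0,\zeta_z))\subset\Omega\qquad\text{for }y\in\Omega\cap\B(z,b_z\zeta_z),\ 0<b\le b_z.
\end{equation}
There are also orthonormal coordinates $(u,y_d)\in\R^{d-1}\times\R$ centered at $z$ and a number $\varrho_z>0$ with the following property. Inside the cylinder $\{|u|\le\varrho_z,\ |y_d|\le2\varrho_z\}$, the set $\Omega$ is the epigraph of a convex $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$.

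Cover $\partial\Omega$ by finitely many open balls with centers $z_2,\ldots,z_p\in\partial\Omega$ and radii $\min(b_{z_j}\zeta_{z_j},\varrho_{z_j}/2)$. Let $\zeta:=\min_{j\ge2}\zeta_{z_j}$. Let $z_1$ be an interior point, and put $\Omega_1:=\{y:\B(y,Sb_n)\subset\Omega\}$. For large $S$, statement (i) holds for $j=1$, and (ii) follows from Proposition~\ref{prop:count} with $k=d$. For large $n$, the rest of $\Omega$ can be partitioned into subsets $\Omega_2,\ldots,\Omega_p$ of the chosen balls. For these, (i) follows from (\ref{eq:room2}).

Fix $j\ge2$ and use the coordinates at $z_j$. Each point of $\Omega_j$ has the form
\[
y(u,\alpha):=(u,\varphi(u)+\alpha),\qquad|u|\le\varrho_{z_j}/2,\quad0\le\alpha\le2Sb_n.
\]
For such $\alpha$, define $g_\alpha(u):=f(y(u,\alpha))+2\Lambda\varphi(u)$ on $\{|u|\le\varrho_{z_j}\}$. This function is $4\Lambda$-Lipschitz. Write the chord joining $y(u-v,\alpha)$ and $y(u+v,\alpha)$ as $[\bar y-\bar v,\bar y+\bar v]$. It lies in $\Omega$, and $|v|\le|\bar v|\le2|v|$. With $y:=y(u,\alpha)$, we have $|\bar y-y|=\frac12\Delta_v\varphi(u)$. Hence
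\begin{equation}\label{eq:chord}
\Delta_vg_\alpha(u)=\Delta_{\bar v}f(\bar y)+2\big(f(\bar y)-f(y)\big)+4\Lambda|\bar y-y|\ \ge\ \Delta_{\bar v}f(\bar y)+2\Lambda|\bar y-y|.
\end{equation}
In particular, the continuous function $g_\alpha$ is midpoint convex, and so convex.

Given $y(u,\alpha)\in\Omega_j$, let $\alpha'$ be the largest multiple of $\vartheta b_n$ not exceeding $\alpha$. Suppose that $\Delta_vg_{\alpha'}(u)\le\tau$ for some $|v|=t$. By (\ref{eq:chord}), the chord at height $\alpha'$ has second difference at most $\tau$, and its midpoint is within $s$ of $y(u,\alpha')$. Raising it to height $\alpha$ and using (\ref{eq:shift}) shows that $y(u,\alpha)$ is straight.

Thus every nonstraight point satisfies $\Delta_vg_{\alpha'}(u)>\tau$ for all $|v|=t$. There are $O(1)$ values of $\alpha'$. Applying Proposition~\ref{prop:count} with $k=d-1$ to each $g_{\alpha'}$ proves (ii).
\end{proof}

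\subsection{Optimal Rate of Convergence}\label{sec:rate}

The estimator for Theorem~\ref{thm:rate} uses, at each node, a segment of the largest scale that passes a bias test.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The lower bound is Theorem~\ref{thm:lower}(1). For the upper bound, take $h:=h_n$ and put $\lambda:=\log(e\,\omega(1)/\omega(h))\ge1$. Then
\[
\frac{\sigma^2}{nh^d}=\frac{\tau^2}\lambda,\qquad1\le q:=\frac hs=\frac\Lambda{\omega(h)}\le De^\lambda.
\]
Let $\kappa:=12+2C_1+2u_*$, where $u_*$ is chosen below. At a node $x$, let $\hat N$ be the largest $N$ for which some $v\in V_N(x)$ satisfies $J_N(x,v)\le\kappa\tau$. Set $\hat y_x:=I_{\hat N}(x,v/2)$ for the first such $v$ in a fixed order. If there is no such $N$, set $\hat N:=0$ and $\hat y_x:=\tilde f(x)$. With $\xi_0(x):=|\tilde f(x)-\E\tilde f(x)|$, Proposition~\ref{prop:segment}(i) and (\ref{eq:pilot}) give
\begin{equation}\label{eq:nodeerror}
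|\hat y_x-f(x)|\le(\kappa+3C_1)\tau+3\xi_{\hat N}(x).
\end{equation}

For $N\ge0$, the variable $\xi_N(x)$ is the largest absolute value of at most $C((N+1)q)^d\le e^{C(N+1)\lambda}$ centered Gaussian variables. By (\ref{eq:pilot}) and (\ref{eq:segvar}), their variances are at most $C\tau^2/((N+1)\lambda)$. A union bound and a geometric sum yield $u_0,c_1>0$, depending only on $\Omega$, such that
\begin{equation}\label{eq:tail}
\mathbb P\Big(\sup_{N'\ge N}\xi_{N'}(x)>u\tau\Big)\le2e^{-c_1u^2(N+1)\lambda},\qquad u\ge u_0,\ N\ge0.
\end{equation}
In particular, $\xi^*(x):=\sup_N\xi_N(x)$ satisfies $\E\,\xi^*(x)^2\le C\tau^2$.

Let $N_x$ be the largest $N$ for which $x$ is $N$-flat, or $0$ if there is none. This number is deterministic, and it is finite because flatness implies $V_N(x)\ne\emptyset$. A node with $N_x=N$ is not $(N+1)$-flat. By Proposition~\ref{prop:count}, applied to $F$ on $\R^d$, these nodes lie in $C((N+1)q)^d$ balls of radius $2d(N+1)h$. Each ball contains at most $C((N+1)q)^d$ nodes. Hence
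\begin{equation}\label{eq:levels}
\#\{x\in\cN:N_x=N\}\le e^{C_2(N+1)\lambda},
\end{equation}
where $C_2$ depends only on $\Omega$. Fix $u_*\ge u_0$ with $c_1u_*^2/2\ge C_2+1$.

Let $\mathcal E_x$ be the event that $\sup_{N\ge N_x}\xi_N(x)>u_*\tau$. Outside $\mathcal E_x$ we have $\hat N\ge N_x$, by Proposition~\ref{prop:segment}(ii) and the choice of $\kappa$, and therefore $\xi_{\hat N}(x)\le u_*\tau$. The Cauchy--Schwarz inequality, (\ref{eq:tail}) and (\ref{eq:levels}) now give
\[
\E\max_{x\in\cN}\xi_{\hat N}(x)\le u_*\tau+\sum_{x\in\cN}\big(\E\,\xi^*(x)^2\big)^{1/2}\mathbb P(\mathcal E_x)^{1/2}\le u_*\tau+C\tau\sum_{N\ge0}e^{-(N+1)\lambda}\le C\tau.
\]
Together with (\ref{eq:nodeerror}) and (\ref{eq:envelope}), this shows that $\E\|\hat f-f\|_\infty\le Ch_n\omega(h_n)$.
\end{proof}

\subsection{Exact Asymptotic Constant}\label{sec:exact}

At the nodes where no segment passes the test, we now need an estimator with the best constant. The following is the optimal recovery duality of \cite{DonSup,DonOR}. We prove it in a local form, because a convex function on $\Omega$ need not extend beyond $\Omega$ with the same H\"older constant.

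\begin{proposition}\label{prop:kernel}
Let $r\in(1,2]$, and let $T$ be a closed convex cone with nonempty interior. Then $A(T)<\infty$. For each $\eps>0$ there exist a convex body $Q\subset\inte T$, a function $K\in L_2$ vanishing outside $Q$, and numbers $\mu\in\R$ and $\nu\ge0$ such that $\nu+\|K\|_2\le A(T)+\eps$ and
\begin{equation}\label{eq:kernel}
\Big|\int Kg+\mu-g(0)\Big|\le\nu\qquad\text{for all }g\in\cC_H\big(\conv(Q\cup\{0\}),r,1\big).
\end{equation}
Moreover, $\int K\ell=\ell(0)$ for every affine $\ell$.
\end{proposition}

\begin{proof}
Take convex bodies $Q_1\subset Q_2\subset\cdots$ in $\inte T$ whose interiors exhaust $\inte T$, and put $P_j:=\conv(Q_j\cup\{0\})$. Define
\begin{align*}
\mathcal W_j&:=\{(g_1-g_0)/2:\ g_0,g_1\in\cC_H(P_j,r,1)\},\\
A_j&:=\sup\{w(0):\ w\in\mathcal W_j,\ \|w\|_{L_2(Q_j)}\le1\}.
\end{align*}
By restriction, $A_j$ is nonincreasing and $A_j\ge A(T)$. Every $w\in\mathcal W_j$ satisfies $|w(x)-w(0)-\nabla w(0)\cdot x|\le|x|^r$. If also $\|w\|_{L_2(Q_j)}\le1$, its affine part is bounded in $L_2(Q_1)$. So $|w(0)|+|\nabla w(0)|$ is bounded independently of $w$ and $j$. In particular, $A(T)\le A_1<\infty$.

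For each $j$, choose a pair within $1/j$ of attaining $A_j$. Subtract a common affine function so that $g_0(0)=0$ and $\nabla g_0(0)=0$. By the Arzel\`a--Ascoli theorem, a subsequence of the pairs converges uniformly on each $P_i$, together with the gradients. The limits extend continuously to $T$ and form an admissible pair in (\ref{eq:A}). Hence $A_j\downarrow A(T)$. Fix $j$ with $A_j\le A(T)+\eps$, and put $Q:=Q_j$.

In $L_2(Q)\times\R$, the convex set $\{(w|_Q,w(0)):w\in\mathcal W_j\}$ is disjoint from the open convex set $\{(\phi,u):\|\phi\|_2<1,\ u>A_j\}$. By the Hahn--Banach theorem there is $(K,\alpha)\ne0$ such that
\[
\alpha w(0)-\int Kw\le\alpha u-\int K\phi
\]
for all points of the two sets. Letting $u\to\infty$ shows that $\alpha\ge0$. If $\alpha=0$, the choice $w=0$ forces $K=0$, which is impossible. We may thus take $\alpha=1$, and we obtain
\[
w(0)-\int Kw\le A_j-\|K\|_2=:\nu\qquad\text{for all }w\in\mathcal W_j.
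\]
So the range of $g\mapsto g(0)-\int Kg$ on $\cC_H(P_j,r,1)$ has diameter at most $2\nu$. Its midpoint $\mu$ satisfies (\ref{eq:kernel}). The last claim follows by applying (\ref{eq:kernel}) to all multiples of $\ell$.
\end{proof}

We shall use a standard fact \cite{BLM}. For $M$ centered, jointly Gaussian variables with variances at most $v^2$, the largest absolute value has mean at most $v\sqrt{2\log(2M)}$ and variance at most $v^2$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is Theorem~\ref{thm:lower}(2). For the upper bound we fix, in this order, $\eps$, the kernels, $\eta$ and $N$, and then let $n\to\infty$. All remainder terms are uniform in $f$.

\medskip
(1) {\it The estimator.} Fix $\eps\in(0,1)$. Apply Proposition~\ref{prop:kernel} to every $T_z$, and then Proposition~\ref{prop:partition} to the resulting sets $Q_z$. Let $Q_j,K_j,\mu_j,\nu_j$ be the objects attached to $z_j$. Put
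\[
k_j:=\max(k_{z_j},\eps),\qquad b_{n,j}:=k_j^{\frac1{2r+d}}b_n\le db_n,\qquad\text{so that }\ Lb_{n,j}^r=k_j^\beta\psi_n.
\]
Fix $\eta\in(0,1)$ and take $h:=\eta b_n$.

We have $s^{-d}=O(n^{\beta d})$ and $\beta d<2$. For fixed $N$ and large $n$, the set $\cN$ and each $V_N(x)$ therefore have at most $n^2$ elements. The variance bound (\ref{eq:segvar}) equals $C\tau^2/(N\eta^{2r+d}\lambda_n)$. By a union bound, we can fix $N$ so large that the event
\[
\mathcal E:=\Big\{\max_{x\in\cN}\xi_N(x)>\tau\Big\}
\]
has probability at most $1/n$ for large $n$. Take the partition of Proposition~\ref{prop:partition} for these $\eta$ and $N$, and define
\[
\check f(x):=\int K_j(u)\,Y(x+b_{n,j}u)\,du+\mu_jLb_{n,j}^r,\qquad x\in\cN_j.
\]
Since $s+\sqrt d/m=o(b_n)$, Proposition~\ref{prop:partition}(i) gives $x+b_{n,j}Q_j\subset\Omega^-$ for large $n$.

Say that a node $x$ \emph{passes} if $J_N(x,v)\le(14+2C_1)\tau$ for some $v\in V_N(x)$. If it passes, set $\hat y_x:=I_N(x,v/2)$ for the first such $v$. Otherwise set $\hat y_x:=\check f(x)$.

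Let $X_j$ be the deterministic set of nodes in $\cN_j$ that are not $N$-flat. By Proposition~\ref{prop:segment}, outside $\mathcal E$ every $N$-flat node passes, and every passing node has error at most $(17+5C_1)\tau$. Hence, outside $\mathcal E$,
\begin{equation}\label{eq:split}
\max_{x\in\cN}|\hat y_x-f(x)|\le(17+5C_1)\tau+\max_j\max_{x\in X_j}|\check f(x)-f(x)|,
\end{equation}
where an empty maximum is zero.

\medskip
(2) {\it Bias.} Let $x\in\cN_j$. By Proposition~\ref{prop:partition}(i) and the convexity of $\Omega$, the function $u\mapsto f(\pi(x)+b_{n,j}u)/(Lb_{n,j}^r)$ belongs to the class in (\ref{eq:kernel}). Replacing $\pi(x)$ by $x$ changes each value of $f$ by at most $\Lambda s=\tau$. With (\ref{eq:Y}) and $m^{-r}=o(\psi_n)$, we obtain
\begin{equation}\label{eq:bias}
|\E\check f(x)-f(x)|\le\nu_jk_j^\beta\psi_n+(1+\|K_j\|_1)\tau+o(\psi_n).
\end{equation}

\medskip
(3) {\it Stochastic error.} Let $Z(x):=\check f(x)-\E\check f(x)$. By (\ref{eq:Y}) and (\ref{eq:scales}), for $x\in\cN_j$,
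\begin{equation}\label{eq:sd}
\big(\Var Z(x)\big)^{1/2}\le\frac{\sigma\|K_j\|_2}{(mb_{n,j})^{d/2}}=(1+o(1))\frac{\|K_j\|_2\,k_j^\beta\psi_n}{\sqrt{k_j\lambda_n}}.
\end{equation}
Let $X_j'$ be a maximal $(b_n/\log n)$-separated subset of $X_j$. By Proposition~\ref{prop:partition}(ii), it has $O((\log n)^db_n^{-\gamma k_j})$ elements, and so at most $\exp\{(1+o(1))k_j\lambda_n/2\}$. Consequently,
\[
\E\max_{x\in X_j'}|Z(x)|\le(1+o(1))\|K_j\|_2\,k_j^\beta\psi_n.
\]
Each $x\in X_j$ is within $b_n/\log n$ of some $x'\in X_j'$. By (\ref{eq:Y}), the standard deviation of $Z(x)-Z(x')$ is at most
\[
\sigma(mb_{n,j})^{-d/2}\,\big\|K_j\big(\cdot-(x-x')/b_{n,j}\big)-K_j\big\|_2=o\big(\psi_n/\sqrt{\log n}\big),
\]
because translation is continuous in $L_2$. There are at most $n^2$ such differences, so the expectation of their largest absolute value is $o(\psi_n)$. It follows that
\begin{equation}\label{eq:noise}
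\E\max_{x\in X_j}|Z(x)|\le\|K_j\|_2\,k_j^\beta\psi_n+o(\psi_n),\qquad\Var\max_{x\in X_j}|Z(x)|=O(\psi_n^2/\log n).
\end{equation}

\medskip
(4) {\it Conclusion.} The expected maximum of $p$ random variables is at most their largest mean plus the sum of their standard deviations. Since $p$ is fixed, (\ref{eq:bias}) and (\ref{eq:noise}) show that the expectation of the right side of (\ref{eq:split}) is at most
\[
\Big[\max_jk_j^\beta\big(\nu_j+\|K_j\|_2\big)+C_\eps\eta^r+o(1)\Big]\psi_n,\qquad C_\eps:=18+5C_1+\max_j\|K_j\|_1.
\]
The constant $C_\eps$ does not depend on $\eta$.

On $\mathcal E$, Proposition~\ref{prop:segment}(i) and (\ref{eq:bias}) bound the error at every node by
\[
O(\psi_n)+3\max_{x\in\cN}\xi_N(x)+\max_{x\in\cN}|Z(x)|.
\]
These maxima involve polynomially many Gaussian variables of variance $O(\psi_n^2/\log n)$, so the bound has second moment $O(\psi_n^2)$. As $\mathbb P(\mathcal E)\le1/n$, the event $\mathcal E$ contributes $o(\psi_n)$ to the risk. By (\ref{eq:envelope}),
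\[
\limsup_{n\to\infty}\ \sup_{f\in\cC_H(\Omega,r,L)}\frac{\E\|\hat f-f\|_\infty}{\psi_n}\le\max_{z\in\Omega}\Big\{\max(k_z,\eps)^\beta\big(A(T_z)+\eps\big)\Big\}+(C_\eps+1)\eta^r.
\]
Let $\eta\downarrow0$ and then $\eps\downarrow0$. Up to orthogonal maps, $\Omega$ has only finitely many tangent cones, so the right side tends to $C_*$. Letting $\eps$ and $\eta$ decrease slowly enough with $n$ gives a single sequence of convex, piecewise affine estimators that attains this limit.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The sup-norm risk of convex regression is governed by the number of cells in which a convex function can bend in all available directions. Counting these cells gives the exact constant for $1<r\le2$ on polytopes and smooth convex bodies. It also gives the rate for every modulus on every convex body, and it explains why the logarithm is absent for Lipschitz convex functions.

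Several questions remain open. As in the unconstrained theory, $A(T)$ is defined by an extremal problem, and we have not evaluated it in closed form. The exact constant is not determined here for $r=1$, nor for convex bodies that are neither polytopes nor smooth. Finally, our estimators use the modulus $\omega$ and the noise level $\sigma$, and the cost of adapting to them is not addressed.

\end{document}
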